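# SYMMETRY IDENTIFICATION IN BLIND DOMAIN RECOVERY VIA A WEIGHTED NYQUIST SUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown linear measurement hides the domain of a signal but preserves the symmetries of its distribution. A recent theorem shows that a group-convolutional network with stationary, non-degenerate and unaliased output identifies the latent translations up to a signed permutation of the axes. We give a short, self-contained proof of this theorem in full generality. We pull the output shifts back to the latent signals, where their finite order makes the learned change of coordinates an integer matrix. One weighted sum of the Nyquist bounds then shows that this matrix is a signed permutation. The argument also proves a periodicity condition that was previously assumed in higher dimensions.

## 1 INTRODUCTION

Translations of a torus provide coordinates for it. When signals on a torus are observed through an unknown linear map, one can therefore recover the domain by learning how translations act on the observations. Anonymous (2027) develop this approach. We call their work the *source paper* and cite its statements as [S].

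Their main theorem [S, Theorem D.8] concerns the matrix $\mathbf R$ that relates the learned translation coordinates to the latent ones. It asserts that $\mathbf R$ can only permute and reflect the axes, which leaves a blind deconvolution problem on the correct domain. The original proof follows the signal through each layer of the network. It draws on probe orbits, singular value inequalities and a determinant argument, and it ends with an induction over groups of axes.

In this study, we work with the single linear map from latent signals to network outputs and evaluate it on characters. This gives three contributions:

- **Integrality from finite order:** A circular output shift corresponds to a latent translation of finite order. This makes $\mathbf R$ an integer matrix in every dimension (Appendix B.1).
- **Identification by one sum:** A weighted sum of the Nyquist bounds replaces the two separate case arguments and the block induction (Appendix B.2).
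- **Fewer hypotheses:** Periodicity of the learned action on the data becomes a conclusion, and information maximization need not be optimal (Appendix B.3).

## 2 Related Work

**Blind domain recovery.** Efe & Ozakin (2025) learn translation symmetries from locality and density preservation. Efe & Ozakin (2026) study the map from latent signals to outputs. They obtain a convolutional form by matching latent and output translations, assuming that the output has no other symmetries. The source paper is the closest work and, to our knowledge, contains the only earlier proof of the theorem in this form. We keep two of its ideas: distributional symmetries preserve the range of the covariance and can be pulled back [S, Lemmas D.1 and D.5], and the Nyquist bound should be tested at corners of the frequency band. We apply the first to the whole network at once, and we sum the bounds given by the second.

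**Identifiability through symmetries.** Two injective generators with the same latent and observed distributions differ by a measure-preserving map (Xi & Bloem-Reddy, 2023). Ahuja et al. (2022) give a related principle for equivariances of latent mechanisms. Our lemma starts from a linear instance of this principle and then uses the finite order of the shifts.

**Torus representations and nonnegative matrices.** Describing torus actions by integer frequencies is classical, and Cohen & Welling (2014) use it for representation learning. Inequalities $\mathbf B\mathbf q\le\mathbf q$, with $\mathbf B$ nonnegative and $\mathbf q$ positive, are a standard tool of Perron–Frobenius theory (Vere-Jones, 1967). Our last step produces such an inequality, but needs no result from that theory.

## 3 Problem Setting

We use the setting of the source paper. Real linear maps are extended complex-linearly when applied to characters, which preserves injectivity.

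**Latent signals.** Let $\mathbb T^P=(\mathbb R/2\pi\mathbb Z)^P$ carry its normalized Haar measure, and put

$$\chi_{\mathbf m}(\mathbf t)=e^{\mathrm i\mathbf m\cdot\mathbf t},\qquad \mathcal B=\{\mathbf m\in\mathbb Z^P:|m_j|\le M_j\text{ for all }j\},$$

where the $M_j$ are integers. The signal space $\mathcal F_R$ consists of the real trigonometric polynomials with frequencies in $\mathcal B$. Its dimension is $d_X=|\mathcal B|$. Translations act by $(\tau_{\mathbf s}f)(\mathbf t)=f(\mathbf t-\mathbf s)$, so $\tau_{\mathbf s}\chi_{\mathbf m}=e^{-\mathrm i\mathbf m\cdot\mathbf s}\chi_{\mathbf m}$.

**Data model.** The latent field $F$ is a centered, stationary, square-integrable random element of $\mathcal F_R$. We observe $\mathbf X=\mathbf MF$, where $\mathbf M:\mathcal F_R\to\mathbb R^{d_X}$ is an unknown linear bijection. Translations act on observations by $\rho_X(\mathbf s)=\mathbf M\tau_{\mathbf s}\mathbf M^{-1}$.

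**Recovery network.** The parameters are a matrix $\mathbf C\in\mathbb R^{d_Z\times d_X}$, a filter $\mathbf w\in\mathbb R^{d_Z}$, and commuting real skew-symmetric matrices $\hat{\mathbf L}_1,\dots,\hat{\mathbf L}_P$. A signal $f$ produces the function

$$y(\mathbf t)=\mathbf w^\top\hat\rho(-\mathbf t)\,\mathbf C\mathbf Mf,\qquad \hat\rho(\mathbf t)=\exp\Big(\sum_i t_i\hat{\mathbf L}_i\Big).$$

**Sampled output.** Axis $i$ has $N_i=2H_i+1$ grid points. The sites are $\mathbf n\in\Lambda=\prod_i\{0,\dots,N_i-1\}$, located at $\mathbf t_{\mathbf n}=(2\pi n_i/N_i)_i$. We define the *end-to-end map* $\mathbf W:\mathcal F_R\to\mathbb R^\Lambda$ and the random output by

$$(\mathbf Wf)_{\mathbf n}=y(\mathbf t_{\mathbf n}),\qquad \mathbf Y=\mathbf WF.$$

The circular shifts are $(\mathbf T_i\mathbf y)_{\mathbf n}=y_{\mathbf n-\mathbf e_i}$, with the $i$-th index taken modulo $N_i$.

## 4 Outline of the Identifiability Argument

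We sketch the argument here and give the assumptions and complete proofs in Appendices A and B. In the absence of aliasing, $\hat\rho(\mathbf t)\mathbf C=\mathbf C\rho_X(\mathbf R\mathbf t)$ for a real matrix $\mathbf R$. The goal is to show that $\mathbf R$ is a signed permutation matrix.

**Integer frequencies.** Non-degeneracy makes $\mathbf W$ injective. Stationarity makes $\mathbf W^{-1}\mathbf T_i\mathbf W$ a symmetry of the latent distribution, and hence a translation. Its $N_i$-th power is the identity, which forces the rows $\mathbf r_j$ of $\mathbf R$ to be integer vectors.

**Emergence of a signed permutation.** After rounding, the Nyquist bounds add up to $\sum_j q_j\|\mathbf r_j\|_1\le\sum_j q_j$ with positive weights $q_j$. The rows are nonzero integer vectors, so each is a signed coordinate vector. Injectivity prevents two rows from using the same axis.

Table 1: **Comparison of the proofs.** Numbered statements refer to the source paper.

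| Step | Source paper | This paper |
|---|---|---|
| No mode is lost | Probe orbits and singular value products (B.7, C.1, C.4–C.6, C.8) | A rank count |
| Shifts are translations | Transfer through the intermediate space (D.3–D.6) | One conjugation |
| Integrality | Optimal isometry and a determinant argument for $P=1$ (C.11, D.1); an extra hypothesis for $P>1$ (D.2) | $\mathbf T_i^{N_i}=\mathbf I$ |
| Signed permutation | Two cases, one by block induction (D.8) | One sum |

## 5 Discussion

The proof separates the roles of the objective and the architecture. For any linear network, stationarity and non-degeneracy force the output to be a convolution sampled along an integer change of coordinates. The architecture enters only through the Nyquist bound and the absence of aliasing, which together restrict that change of coordinates.

We retain the no-aliasing assumption of the original theorem. The stride solutions of [S, Remark D.9] show that it cannot simply be dropped. The source paper goes on to study when the convolution kernel is a delta, under further hypotheses on its spectrum and on Markov structure. That question lies beyond the identification theorem, and we make no claim about it.

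## AI USE STATEMENT

This paper, including its proofs, was written by an AI system (Claude, Anthropic).

# THEORETICAL ANALYSIS

## A Framework of the Analysis

### A.1 Assumptions

**Assumption 1 (Frequency band).** We have $1\le M_j\le H_j$ for all $j$. Moreover, either $M_j=H_j$ for all $j$, or $2\min_jM_j>\max_jH_j$.

**Assumption 2 (Symmetry maximality).** If $\mathbf S$ is linear and $\mathbf S\mathbf X\overset d=\mathbf X$, then $\mathbf S=\rho_X(\mathbf a)$ for some $\mathbf a\in\mathbb R^P$.

**Assumption 3 (Non-degenerate output).** The covariance $\boldsymbol\Sigma_Y=\mathbb E[\mathbf Y\mathbf Y^\top]$ has rank $d_X$.

**Assumption 4 (Stationary output).** We have $\mathbf T_i\mathbf Y\overset d=\mathbf Y$ for all $i$.

**Assumption 5 (No aliasing).** There is a real $P\times P$ matrix $\mathbf R$ with $\hat\rho(\mathbf t)\mathbf C=\mathbf C\rho_X(\mathbf R\mathbf t)$ for all $\mathbf t\in\mathbb R^P$.

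### A.2 Architectural Constraint

**Constraint 1 (Eigenphase bound).** For each $i$, all eigenvalues of $\hat{\mathbf L}_i$ have modulus less than $N_i/2$.

### A.3 Correspondence with the Source Paper

Each condition above is a hypothesis of [S, Theorem D.8] or of a result that it invokes.

- Assumptions 1 and 2 are [S, Assumptions 3 and 2], and Constraint 1 is [S, Constraint 2].
- Assumption 3 says that the top $d_X$ covariance eigenvalues have positive product. This is the hypothesis of [S, Lemmas C.4 and C.5].
- Assumption 4 is the vanishing of the stationarity divergence, with circular shifts as in [S, Remark A.1 and Lemma D.3].
- Assumption 5 is [S, Assumption 6], since the representation $\rho_Z$ used there satisfies $\rho_Z(\mathbf s)\mathbf C=\mathbf C\rho_X(\mathbf s)$.

The proofs below use no result of the source paper.

## B Analysis of Symmetry Identification

### B.1 Implications of a Stationary Output

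**Lemma B.1 (Stationary outputs have integer frequencies).** *Let $\mathbf W:\mathcal F_R\to\mathbb R^\Lambda$ be any linear map, and let $\mathbf Y=\mathbf WF$. Under Assumption 3, $\mathbf W$ is injective. Under Assumptions 1–4, there is also an integer matrix $\mathbf R_0$ such that*

$$(\mathbf W\chi_{\mathbf m})_{\mathbf n}=(\mathbf W\chi_{\mathbf m})_{\mathbf 0}\;e^{\mathrm i\mathbf m\cdot\mathbf R_0\mathbf t_{\mathbf n}}\qquad(\mathbf m\in\mathcal B,\ \mathbf n\in\Lambda).\tag{1}$$

*Proof.* The range of $\boldsymbol\Sigma_Y$ has dimension $d_X=\dim\mathcal F_R$ and lies in the range of $\mathbf W$. Hence the two ranges coincide and $\mathbf W$ is injective.

Stationarity gives $\mathbf T_i\boldsymbol\Sigma_Y\mathbf T_i^\top=\boldsymbol\Sigma_Y$, so $\mathbf T_i$ preserves this range. We can therefore define $\mathbf S_i=\mathbf W^{-1}\mathbf T_i\mathbf W$ on $\mathcal F_R$, and

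$$\mathbf S_iF=\mathbf W^{-1}\mathbf T_i\mathbf Y\overset d=\mathbf W^{-1}\mathbf Y=F.$$

Assumption 2, applied to $\mathbf M\mathbf S_i\mathbf M^{-1}$, gives $\mathbf S_i=\tau_{\mathbf a_i}$ for some $\mathbf a_i\in\mathbb R^P$.

Since $\mathbf T_i^{N_i}=\mathbf I$, the translation $\tau_{N_i\mathbf a_i}$ fixes every $\chi_{\mathbf e_j}$. Thus the matrix $\mathbf R_0$ with columns $N_i\mathbf a_i/(2\pi)$ has integer entries.

Finally, $\mathbf T_i\mathbf W\chi_{\mathbf m}=e^{-\mathrm i\mathbf m\cdot\mathbf a_i}\mathbf W\chi_{\mathbf m}$. Each forward step along axis $i$ therefore multiplies the entry of $\mathbf W\chi_{\mathbf m}$ by $e^{\mathrm i\mathbf m\cdot\mathbf a_i}$. As $\sum_in_i\mathbf a_i=\mathbf R_0\mathbf t_{\mathbf n}$, this proves (1). ∎

### B.2 Identification of the Latent Axes

**Theorem B.2 (Identification up to signed axis permutations).** *Under Assumptions 1–5 and Constraint 1, $\mathbf R$ is a signed permutation matrix. Moreover, there is a kernel $\kappa\in\mathcal F_R$, with nonzero Fourier coefficients throughout $\mathcal B$, such that every signal $f\in\mathcal F_R$ produces*

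$$y(\mathbf t)=(\kappa*f)(\mathbf R\mathbf t).$$

*Proof. Response to a character.* Put $\mathbf v_{\mathbf m}=\mathbf C\mathbf M\chi_{\mathbf m}$ and $c_{\mathbf m}=\mathbf w^\top\mathbf v_{\mathbf m}$. Assumption 5 gives

$$\hat\rho(\mathbf t)\mathbf v_{\mathbf m}=e^{-\mathrm i\mathbf m\cdot\mathbf R\mathbf t}\,\mathbf v_{\mathbf m}.\tag{2}$$

So $\chi_{\mathbf m}$ produces $y(\mathbf t)=c_{\mathbf m}\chi_{\mathbf m}(\mathbf R\mathbf t)$. By linearity, the convolution formula holds with $\kappa=\sum_{\mathbf m}c_{\mathbf m}\chi_{\mathbf m}$, which is real because $c_{-\mathbf m}=\overline{c_{\mathbf m}}$. On the grid,

$$(\mathbf W\chi_{\mathbf m})_{\mathbf n}=c_{\mathbf m}\,e^{\mathrm i\mathbf m\cdot\mathbf R\mathbf t_{\mathbf n}}.\tag{3}$$

These vectors are linearly independent because $\mathbf W$ is injective. Hence every $c_{\mathbf m}$ is nonzero, and $\mathbf m\mapsto\mathbf R^\top\mathbf m$ is injective on $\mathcal B$. Write $\mathbf r_j=\mathbf R^\top\mathbf e_j$ for the rows of $\mathbf R$. Since $\mathcal B$ contains $\mathbf 0$ and every $\pm\mathbf e_j$,

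$$\mathbf 0,\ \pm\mathbf r_1,\ \dots,\ \pm\mathbf r_P\quad\text{are distinct.}\tag{4}$$

*Integrality.* Comparing (1) and (3) at $\mathbf m=\mathbf e_j$ and $\mathbf n=\mathbf e_i$ gives $R_{ji}-(\mathbf R_0)_{ji}\in N_i\mathbb Z$. Thus $\mathbf R$ is an integer matrix.

*Nyquist bound.* Differentiate (2) in $t_i$ at $\mathbf t=\mathbf 0$. Since $\mathbf v_{\mathbf m}\ne\mathbf 0$, the number $-\mathrm i\sum_jm_jR_{ji}$ is an eigenvalue of $\hat{\mathbf L}_i$. Choose $m_j=M_j\operatorname{sgn}R_{ji}$. By Constraint 1, the integer $\sum_jM_j|R_{ji}|$ is less than $H_i+\tfrac12$, so

$$\sum_jM_j|R_{ji}|\le H_i\qquad\text{for all }i.\tag{5}$$

*Summation.* Let $\mu=\min_jM_j$ and $q_j=\lfloor M_j/\mu\rfloor\ge1$. Assumption 1 implies

$$\lfloor H_i/\mu\rfloor=q_i\qquad\text{for all }i,\tag{6}$$

because either $H_i=M_i$ or $\mu\le M_i\le H_i<2\mu$. By (5), the integer $\sum_jq_j|R_{ji}|$ is at most $H_i/\mu$, and hence at most $q_i$. Summing over $i$ gives

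$$\sum_jq_j\|\mathbf r_j\|_1\le\sum_jq_j.$$

Each $\mathbf r_j$ is a nonzero integer vector, so $\|\mathbf r_j\|_1\ge1$, and equality must hold for every $j$. Every row is therefore a signed coordinate vector. By (4), no two rows lie on the same axis. Hence $\mathbf R$ is a signed permutation matrix. ∎

### B.3 Role of the Hypotheses

**Remark B.3 (Periodicity is a conclusion).** The original proof obtains integrality from the identity $\hat\rho(2\pi\mathbf e_i)\mathbf C=\mathbf C$, which it takes from its toroidal idealization. Here that identity follows from Assumption 5 and the integrality of $\mathbf R$, for every $P$ and $d_Z$.

If the identity is assumed instead, the proof becomes shorter still. Equation (2) with $\mathbf t=2\pi\mathbf e_i$ and $\mathbf m=\mathbf e_j$ gives $R_{ji}\in\mathbb Z$ directly. Assumptions 2 and 4 are then unnecessary, and only the first paragraph of the proof of Lemma B.1 is used.

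**Remark B.4 (Stationarity alone does not give periodicity).** Without that identity, Assumption 2 cannot be omitted. Take $P=2$, $N_1=N_2=3$ and $M_1=M_2=1$. Let $\mathbf M$ be an isometry, let $\mathbf X$ be standard Gaussian, and set

$$\mathbf C=\mathbf I,\qquad \mathbf w=\tfrac13\mathbf M\sum_{\mathbf m\in\mathcal B}\chi_{\mathbf m},\qquad \hat\rho(\mathbf t)=\rho_X(\mathbf R\mathbf t),\qquad \mathbf R^\top\mathbf m=\big(m_1+\tfrac14m_2,\ m_2\big).$$

Then $c_{\mathbf m}=1/3$, so the nine vectors in (3) have unit norm. They are also orthogonal: sum over $n_2$ when the values of $m_2$ differ, and over $n_1$ otherwise. Thus $\mathbf Y$ is standard Gaussian and, in particular, stationary. All learned frequencies have modulus at most $5/4<3/2$. Every hypothesis except Assumption 2 holds, but $\mathbf R$ is not an integer matrix.

**Remark B.5 (A weaker band condition).** The proof uses Assumption 1 only through $1\le M_j\le H_j$ and (6). It therefore also covers bands such as $(M_1,M_2)=(2,6)$ with $(H_1,H_2)=(3,7)$, which satisfy neither alternative of the original assumption.
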